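\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title{\bf Global Linearization of Flat Discrete-Time Systems:\\
A Necessary and Sufficient Condition without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth submersive discrete-time system which is flat, with both forward- and backward-shifts admitted, can be linearized near an equilibrium by a dynamic feedback that keeps the trajectories in one-to-one correspondence. We determine exactly when such a feedback exists globally. The result holds in every class of maps that contains the coordinate functions and zero and is closed under composition, such as the continuous, piecewise affine, smooth or polynomial maps. The feedback exists if and only if the system is globally flat in the class and its transition map becomes a projection after adding unused variables and changing coordinates within the class. It is obtained by composing the given maps, and its dimension is explicit. For smooth and for analytic systems, the second condition says that the transition map is a submersion with contractible fibres, and then at most two more controller states are needed than locally. A polynomial example shows that submersivity alone is not enough. We also prove two criteria for global flat outputs. In particular, for a complex polynomial system that meets the second condition, a polynomial output with as many components as inputs is flat as soon as it distinguishes trajectories.
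\end{abstract}

\section{Introduction}

Flatness goes back to the work of Fliess, L\'evine, Martin and Rouchon on continuous-time systems \cite{FLMR}. The solutions of a flat system correspond bijectively to the freely chosen trajectories of a flat output. One of the main consequences is that a dynamic feedback turns the system into a linear one.

For discrete-time systems, Diwold, Kolar and Sch\"oberl \cite{DKS} took this correspondence as the definition, so that the flat output may involve past as well as future values (see also \cite{GM}). Their main result \cite[Theorem 3]{DKS} provides a linearizing dynamic feedback for every smooth submersive system that is flat around an equilibrium. The closed loop is submersive, and its trajectories correspond one-to-one to those of the plant. The theory has since been refined in several ways. Feedbacks that introduce lower shifts of the flat output as new inputs are studied in \cite{KDGS}. Linearization by chains of forward- or backward-shifts is treated in \cite{SKS1} for two inputs, and in \cite{SKS2} for forward-flat and backward-flat systems with any number of inputs. These two subclasses can be recognized by the tests of \cite{KDS} and \cite{SKS3}.

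All these linearization results are local and need smoothness. The reason is visible in \cite{DKS}: the parameterization of the state has to be completed to an invertible map, and this is done with the inverse function theorem. That argument gives no global feedback even if the flat output is globally valid, it gives no polynomial feedback for polynomial data, and it does not apply to nonsmooth systems.

In this paper we remove both restrictions and obtain an equivalence. We fix a class of maps that is closed under composition, and call a map \emph{split} if it becomes a projection after adding unused variables and changing coordinates within the class. Theorem~\ref{thm:main} states that a global linearizing feedback with the one-to-one property exists in the class if and only if the system is flat in the class and its transition map is split. For germs of smooth maps, split means submersive, and we recover \cite[Theorem 3]{DKS}. For globally defined smooth or analytic maps, split means submersive with contractible fibres, and the feedback needs at most two more states than the local one (Theorem~\ref{thm:smooth}).

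The global problem differs from the local one in two respects. The literal global version of \cite[Theorem 3]{DKS} is false (Example~\ref{ex:nonsplit}). Moreover, even if a global feedback exists, the completion used in \cite{DKS} may not (Example~\ref{ex:mazur}). We replace it by an explicit bijection that inserts new values into the flat output of a finite piece of a trajectory. This is related to the way in which Kari \cite{Kari} cuts the configurations of a reversible cellular automaton into blocks.

Section~\ref{sec:flat} defines flatness and splitting in a class of maps. Section~\ref{sec:lin} contains the linearization theorems and the two counterexamples. In Section~\ref{sec:crit} we show how smooth and polynomial global flat outputs can be recognized without knowing the parameterization.

\section{Discrete-Time Flatness in a Class of Maps}\label{sec:flat}

Let $K$ be a set with a distinguished element $0$. A \emph{class} $\cC$ is a collection of functions $K^a\to K$, $a\ge0$, that contains the coordinate functions and the constant $0$ and is closed under substitution. A \emph{$\cC$-map} is a map with components in $\cC$. A \emph{$\cC$-isomorphism} is a bijective $\cC$-map $K^a\to K^a$ whose inverse is a $\cC$-map. For $K=\RR$, the continuous, Lipschitz, continuous piecewise affine, $C^k$, smooth and analytic functions each form a class. So do the polynomial functions over any field.

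We consider systems
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad x\in K^n,\quad u\in K^m,
\end{equation}
where $n,m\ge1$ and $f$ is a $\cC$-map, and we write $w=(x,u)$.

\subsection{Equivalence of Solutions}

A \emph{trajectory} is a solution $(w(k))_{k\in\mathbb Z}$ of \eqref{eq:sys}, and $\cT$ is the set of trajectories. A \emph{piece} is a solution on a finite time interval. The pieces $(w(-a),\dots,w(b-1))$ form a set $\cT_{a,b}$, which we identify with $K^{n+m(a+b)}$ through the coordinates $x(-a),u(-a),\dots,u(b-1)$. If $f$ is surjective, every piece extends to a trajectory. A map between sets of sequences is a \emph{finite-window $\cC$-map} if its value at time $k$ is a fixed $\cC$-map of the entries at the times $k-\ell,\dots,k+\ell$, for some $\ell$.

The following is the correspondence of \cite[Section II-A]{DKS}, required within $\cC$.

\begin{defn}\label{def:flat}
The system \eqref{eq:sys} is \emph{$\cC$-flat} if there are $\cC$-maps $\varphi$ and $F=(F_x,F_u)$ such that
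\begin{align}
y(k)&=\varphi(w(k-q_1),\dots,w(k+q_2)),\label{eq:phi}\\
w(k)&=F(y(k),\dots,y(k+r))\label{eq:F}
\end{align}
define mutually inverse bijections between $\cT$ and $(K^m)^{\mathbb Z}$. Then $y$ is a \emph{flat output}. We take $q_1,q_2\ge0$ and $r\ge1$, and put $q=q_1+q_2$.
\end{defn}

Backward-shifts in \eqref{eq:F} can be removed by shifting $y$, so every pair of mutually inverse finite-window $\cC$-maps between these sets can be brought into this form.

We write $y^j_{[i]}$ for $y^j(k+i)$. Let $R=(r_1,\dots,r_m)$, with $0\le r_j\le r$, be such that $F$ depends only on the $y^j_{[i]}$ with $i\le r_j$, and put $|R|=\sum r_j$. Since $y$ is arbitrary, \eqref{eq:sys} gives the identity
\begin{equation}\label{eq:id}
f(F(y,\dots,y_{[r]}))=F_x(y_{[1]},\dots,y_{[r+1]}).
\end{equation}
Hence $F_x$ depends only on the $y^j_{[i]}$ with $i<r_j$. We regard it as a map on $K^{|R|}$ or, with some unused variables, on $K^{mr}$.

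\subsection{Split Maps}

\begin{defn}\label{def:split}
A $\cC$-map $h:K^a\to K^n$ is \emph{split with $e$ auxiliary variables} if there is a $\cC$-map $g$ such that
\[
(\xi,\omega)\mapsto(h(\xi),g(\xi,\omega)),\qquad \xi\in K^a,\quad\omega\in K^e,
\]
is a $\cC$-isomorphism of $K^{a+e}$. It is \emph{split} if this holds for some $e\ge0$.
\end{defn}

For two $\cC$-maps into $K^n$ we write $h\sim h'$ if, after unused variables have been added to both, $h=h'\circ\Theta$ for a $\cC$-isomorphism $\Theta$. This is an equivalence relation, and $h$ is split exactly if $h\sim\mathrm{id}_{K^n}$. Split maps are surjective.

If $(x,u)\mapsto(f(x,u),u)$ is a $\cC$-isomorphism, then $f$ is split with $e=0$. In the smooth class this covers every exact discretization of a smooth system whose vector fields are complete for all constant inputs.

\begin{example}
Let $\cC$ be the continuous class and let $\gamma:\RR\to(0,\infty)$ be continuous. Consider the following variant of \cite[Example 1]{DKS}:
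\[
x^{1,+}=u^1,\qquad x^{2,+}=u^2,\qquad x^{3,+}=x^3+\gamma(x^1)u^2+x^2\gamma(u^1).
\]
It is split with $e=0$ and $g=(x^1,x^2)$. A flat output is $y^1(k)=x^1(k-1)$, $y^2=x^3-x^2\gamma(y^1)$, with
\[
x^1=y^1_{[1]},\qquad x^2=\frac{y^2_{[1]}-y^2}{\gamma(y^1)+\gamma(y^1_{[2]})},\qquad x^3=y^2+x^2\gamma(y^1).
\]
Here $\gamma$ may be nowhere differentiable.
\end{example}

\begin{rem}\label{rem:local}
Local statements are included in this setting. Move the equilibrium to the origin, and let $K$ be the set of real sequences converging to $0$, where two sequences are identified if they eventually agree. Continuous germs $(\RR^a,0)\to(\RR,0)$ act termwise on $K^a$, and an identity between them holds on $K^a$ exactly if it holds near the origin. Thus continuous, Lipschitz or smooth germs form classes. By the inverse function theorem, a smooth germ is split if and only if it is a submersion.
\end{rem}

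\section{Dynamic Feedback Linearization}\label{sec:lin}

The Brunovsky normal form with chain lengths $R'=(r'_1,\dots,r'_m)$ has the state $\xi=(y^j_{[i]})_{0\le i<r'_j}$, the input $v=(y^j_{[r'_j]})$ and the dynamics
\begin{equation}\label{eq:brun}
\xi^+=B(\xi,v)=(y^j_{[i+1]})_{0\le i<r'_j}.
\end{equation}
Chains of length zero are allowed. The map $B$ is a coordinate projection, and the trajectories of \eqref{eq:brun} correspond to arbitrary sequences $y$ by finite-window maps.

\begin{defn}\label{def:lin}
A feedback
\begin{equation}\label{eq:fb}
z^+=\alpha(x,z,v),\qquad u=\beta(x,z,v),\qquad z\in K^p,\quad v\in K^m,
\end{equation}
given by $\cC$-maps is \emph{$\cC$-linearizing} if a $\cC$-isomorphism $(x,z)=\Phi(\xi)$ of $K^{n+p}$ transforms the closed loop into \eqref{eq:brun}. We call $y$ its \emph{linearizing output}. The feedback is \emph{one-to-one} if $(x,z,v)\mapsto(x,\beta(x,z,v))$ maps the closed-loop trajectories bijectively onto $\cT$ and the inverse is a finite-window $\cC$-map.
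\end{defn}

An additional input transformation could be absorbed into $\alpha$ and $\beta$. Being one-to-one is property (b) of \cite[Theorem 3]{DKS}. Property (a), the submersivity of the closed loop, is automatic in the form that the closed loop is split, because $B$ is a projection.

\subsection{Insertion of Output Values}

The following lemma takes the place of the inverse function theorem.

\begin{lem}\label{lem:insert}
Let \eqref{eq:sys} be $\cC$-flat and let $f$ be surjective. For $a\ge r+q_1$ and $b\ge r+q_2$ there is a $\cC$-isomorphism
\[
J:K^{mr}\times\cT_{a,b}\to\cT_{a,b+r},\qquad(\eta,w)\mapsto w',
\]
such that the state of the piece $w'$ at time $0$ is $x'(0)=F_x(\eta)$.
\end{lem}

\begin{proof}
We first work with whole trajectories. Let $\eta=(\eta_0,\dots,\eta_{r-1})$, and let $w\in\cT$ have the flat output $y$. Define $w'$ as the trajectory with the flat output
\[
y'(k)=\begin{cases}y(k),&k<0,\\ \eta_k,&0\le k<r,\\ y(k-r),&k\ge r.\end{cases}
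\]
By flatness, this is a bijection $K^{mr}\times\cT\to\cT$, and $x'(0)=F_x(\eta)$. From \eqref{eq:F} we get
\begin{equation}\label{eq:outside}
w'(k)=w(k)\quad(k<-r),\qquad w'(k+r)=w(k)\quad(k\ge0).
\end{equation}

The remaining values $w'(-r),\dots,w'(r-1)$ are obtained by applying $F$ to $y'(-r),\dots,y'(2r-1)$. This list consists of $\eta$ and $y(-r),\dots,y(r-1)$, and the latter values are obtained by applying $\varphi$ to $w(-r-q_1),\dots,w(r+q_2-1)$. Hence the restriction of $w'$ to $[-a,b+r-1]$ is a $\cC$-map $J$ of $\eta$ and the restriction of $w$ to $[-a,b-1]$.

Conversely, applying $\varphi$ to $w'(-r-q_1),\dots,w'(2r+q_2-1)$ yields $y'(-r),\dots,y'(2r-1)$, and therefore $\eta$ and $y(-r),\dots,y(r-1)$. Then $F$ yields $w(-r),\dots,w(-1)$, and \eqref{eq:outside} yields the other values of $w$. Hence $\eta$ and the restriction of $w$ to $[-a,b-1]$ are a $\cC$-map of the restriction of $w'$ to $[-a,b+r-1]$. Every piece extends to a trajectory, so these two $\cC$-maps are mutually inverse.
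\end{proof}

The second lemma is the construction in the proof of \cite[Theorem 3]{DKS}, with one chain lengthened to hold the auxiliary variables.

\begin{lem}\label{lem:fb}
Let \eqref{eq:sys} be $\cC$-flat, and let $F_x:K^{|R|}\to K^n$ be split with $e'$ auxiliary variables. Then there is a one-to-one $\cC$-linearizing feedback with linearizing output $y$ and $p=|R|+e'-n$.
\end{lem}

\begin{proof}
Take \eqref{eq:brun} with $R'=(r_1+e',r_2,\dots,r_m)$. Using the $e'$ additional components of $\xi$ as auxiliary variables, we obtain a $\cC$-isomorphism $\Phi=(F_x,F_z)$ of $K^{|R|+e'}$. The map $F$ is a function of $(\xi,v)$, and \eqref{eq:id} reads $f\circ F=F_x\circ B$. Put
\[
\alpha=F_z\bigl(B(\Phi^{-1}(x,z),v)\bigr),\qquad \beta=F_u(\Phi^{-1}(x,z),v).
\]
The closed loop is then $(x^+,z^+)=\Phi(B(\Phi^{-1}(x,z),v))$, so the feedback is $\cC$-linearizing. If the closed-loop trajectories are identified with the sequences $y$, their projection to $\cT$ is \eqref{eq:F}. Its inverse is \eqref{eq:phi}, so the feedback is one-to-one.
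\end{proof}

\subsection{A Necessary and Sufficient Condition}

\begin{thm}\label{thm:main}
For every class $\cC$ and every system \eqref{eq:sys}, the following are equivalent:
\begin{enumerate}
\item[(i)] The system is $\cC$-flat and $f$ is split.
\item[(ii)] There is a one-to-one $\cC$-linearizing feedback.
\end{enumerate}
If $f$ is split with $e$ auxiliary variables, then every flat output \eqref{eq:phi} is the linearizing output of such a feedback with
\begin{equation}\label{eq:dim}
p=m(3r+q)+e(r+q_1).
\end{equation}
\end{thm}

\begin{proof}
Let $f_a:K^{n+ma}\to K^n$ be the transition map over $a$ steps, so that $f_1=f$ and $f_{a+1}(\theta,u)=f(f_a(\theta),u)$. Suppose that $f_a$ is split by a map $g(\theta,\omega)$ with $e_a$ auxiliary variables. Then
\[
(\theta,u,\omega)\mapsto(f_a(\theta),u,g(\theta,\omega))
\]
is a $\cC$-isomorphism that carries $f_{a+1}$ into $f$. Therefore
\begin{equation}\label{eq:step}
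f_a\text{ split}\quad\Longrightarrow\quad f_{a+1}\sim f.
\end{equation}
If, in addition, $f$ is split with $e$ auxiliary variables, the same isomorphism shows that $f_{a+1}$ is split with $e_a+e$ of them. By induction, $f_a$ is then split with $ae$ auxiliary variables for every $a\ge1$.

On $\cT_{a,b+r}$, the state at time $0$ is $f_a$ applied to the first $n+ma$ coordinates. Under the hypotheses of Lemma~\ref{lem:insert} we thus have
\begin{equation}\label{eq:key}
F_x\sim f_a\qquad\text{for all }a\ge r+q_1.
\end{equation}

(i)$\Rightarrow$(ii). The map $f$ is surjective, so Lemma~\ref{lem:insert} applies with $a=r+q_1$ and $b=r+q_2$. We compose $J\times\mathrm{id}_{K^{ae}}$ with the isomorphism that splits $f_a$, extended by the identity on the remaining inputs. The result is a $\cC$-isomorphism whose first $n$ components are $F_x(\eta)$. Hence $F_x:K^{mr}\to K^n$ is split with
\[
e'=n+m(2r+q)+e(r+q_1)
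\]
auxiliary variables. Lemma~\ref{lem:fb} with $R=(r,\dots,r)$ gives (ii) and \eqref{eq:dim}.

(ii)$\Rightarrow$(i). The sequences $y$ of \eqref{eq:brun} correspond to the closed-loop trajectories, and these correspond to $\cT$, in both directions by finite-window $\cC$-maps. So $y$ is a flat output, with $r=\max r'_j$. The map $F_x$ consists of the first $n$ components of $\Phi$, and is therefore split. In particular it is surjective, and by \eqref{eq:id} so is $f$. Now \eqref{eq:key} shows that $f_a$ and $f_{a+1}$ are split for $a=r+q_1$. By \eqref{eq:step}, $f$ is split.
\end{proof}

By Remark~\ref{rem:local}, the implication (i)$\Rightarrow$(ii) for smooth germs is \cite[Theorem 3]{DKS}, and the same local statement follows for continuous or Lipschitz germs with split $f$.

\begin{rem}
We may take for $\cC$ the class generated by $f$, $\varphi$, $F$, the splitting isomorphism of $f$ and its inverse. So $\alpha$, $\beta$, $\Phi$ and $\Phi^{-1}$ are compositions of these five maps, and no further equation has to be solved.
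\end{rem}

The next example shows that a surjective submersion $f$ is not enough for a global result, even if the flat output is polynomial and the feedback is only required to be continuous.

\begin{example}\label{ex:nonsplit}
Let $h(s,t)=s+s^2t$ be Broughton's polynomial \cite{Br}. It maps $\RR^2$ onto $\RR$ and has no critical point. Hence the transition map of
\[
x^{1,+}=u^1,\qquad x^{2,+}=u^2,\qquad x^{3,+}=h(x^1,x^2)
\]
is a surjective submersion. The system is flat in the real polynomial class, with $y(k)=(x^1(k-1),x^2(k-1))$, $x=(y_{[1]},h(y))$ and $u=y_{[2]}$.

Suppose that a feedback is linearizing in the continuous class and that $(x,z,v)\mapsto(x,\beta)$ is onto $\RR^5$. The latter holds for every one-to-one feedback. In the coordinates $(\xi,v)$, the points with $x^+=0$ form the set $B^{-1}(\Phi^{-1}(\{0\}\times\RR^p))$. This set is connected, because $B$ is a coordinate projection. Its image under $(x,\beta)$ is
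\[
f^{-1}(0)=\{u=0,\ x^1(1+x^1x^2)=0\},
\]
which has three components. Thus no such feedback exists.
\end{example}

\subsection{Smooth and Analytic Systems}

In the smooth and analytic classes the splitting condition is topological, and \eqref{eq:dim} can be improved. We use the following published results.
\begin{itemize}
\item A product of two contractible open smooth manifolds of positive dimension is diffeomorphic to a Euclidean space if its dimension is at least five \cite{St}.
\item A surjective smooth submersion whose fibres are all diffeomorphic to a Euclidean space is a locally trivial bundle \cite[Corollary 31]{Me}.
\item In the strong $C^1$ topology, the diffeomorphisms of $\RR^a$ form an open set, and the analytic maps $\RR^a\to\RR^b$ are dense \cite[Chapter 2]{Hi}.
\end{itemize}

\begin{thm}\label{thm:smooth}
Let $K=\RR$ and let $\cC$ be the smooth or the analytic class. A one-to-one $\cC$-linearizing feedback exists if and only if the system is $\cC$-flat and $f$ is a surjective submersion with contractible fibres. In this case every flat output is the linearizing output of such a feedback with
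\[
p=d+\varepsilon(d),\qquad d=|R|-n,
\]
where $\varepsilon(d)=0$ for $d\le2$, $\varepsilon(3)=2$, and $\varepsilon(d)=1$ for $d\ge4$.
\end{thm}

\begin{proof}
Let $h:\RR^{n+d}\to\RR^n$ be a $\cC$-map. If $h$ is split, it is a surjective submersion and each $h^{-1}(x)\times\RR^e$ is diffeomorphic to a Euclidean space. So its fibres are contractible.

Conversely, let $h$ be a surjective submersion with contractible fibres, and add $\varepsilon(d)$ unused variables. All fibres are then diffeomorphic to $\RR^{d+\varepsilon(d)}$. This follows from the classification of manifolds of dimension at most two if $d\le2$, and from the first cited result otherwise. By the second result the extended map is a bundle, and it is trivial because its base is $\RR^n$. This gives a smooth $g$ for which $(h,g)$ is a diffeomorphism. If $h$ is analytic, the third result allows us to replace $g$ by an analytic map, and then the inverse of $(h,g)$ is analytic too. Thus $h$ is split with $\varepsilon(d)$ auxiliary variables.

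Taking $h=f$, we obtain the equivalence from Theorem~\ref{thm:main}. If its conditions hold, $F_x$ is split by \eqref{eq:key}. The two steps above, applied to $F_x:\RR^{|R|}\to\RR^n$, show that $\varepsilon(d)$ auxiliary variables suffice. Lemma~\ref{lem:fb} completes the proof.
\end{proof}

The local feedback of \cite{DKS} has $d$ states. The correction term cannot be omitted in general.

\begin{example}\label{ex:mazur}
Let $W$ be a contractible open smooth $4$-manifold that is not homeomorphic to $\RR^4$, such as the interior of Mazur's manifold \cite{Ma}. Identify $\RR^5$ with $W\times\RR$ by a diffeomorphism, and let $h:\RR^5\to\RR$ be the projection onto the last factor. The system $x^+=h(u)$ meets the conditions of Theorem~\ref{thm:smooth}. It has the flat output $y(k)=u(k-1)$, with $x=h(y)$, $u=y_{[1]}$ and $d=4$.

For a feedback with this linearizing output, $u=y_{[1]}$ forces all five chains to be nonempty, so $p\ge4$. If $p=4$, then $\Phi=(h,F_z)$ maps $h^{-1}(0)\cong W$ homeomorphically onto $\RR^4$, which is impossible. So the value $p=5$ of Theorem~\ref{thm:smooth} is optimal for this flat output.
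\end{example}

\section{Criteria for Global Flat Outputs}\label{sec:crit}

The results above assume a global parameterization $F$. We now show that its existence follows from properties of the output alone. An \emph{output} is any $\cC$-map \eqref{eq:phi} with $m$ components.

\subsection{Smooth Outputs}

Let $f$ be a smooth surjective submersion. The restriction of pieces to a shorter interval is then a surjective submersion. Linear relations among finitely many of the differentials $\mathrm dw(k)$ and $\mathrm dy(k)$ can therefore be evaluated on any sufficiently long interval. The following criterion is an analogue of Hadamard's global inverse function theorem, and its proof lifts vector fields as in Ehresmann's fibration theorem.

\begin{thm}\label{thm:hadamard}
Let $\cC$ be the smooth or the analytic class, and let $f$ be a surjective submersion. An output is flat if and only if the following hold for some $\ell$:
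\begin{enumerate}
\item[(a)] At every trajectory, the differentials $\mathrm dy^j(k)$ are linearly independent, and the components of $\mathrm dw(0)$ lie in the span of those with $|k|\le\ell$.
\item[(b)] On every set of trajectories on which $y(-\ell),\dots,y(\ell)$ are bounded, $w(0)$ is bounded.
\end{enumerate}
\end{thm}

\begin{proof}
For a flat output, (b) follows from the continuity of $F$, and (a) follows by differentiating the two identities between \eqref{eq:phi} and \eqref{eq:F}.

For the converse we may assume $\ell\ge q_1,q_2$. Fix $N\ge\ell$, let $M$ be the Euclidean space of pieces on $[-N-3\ell,N+3\ell]$, and consider the submersion
\[
\Pi=(y(-N),\dots,y(N)):M\to\RR^{m(2N+1)}.
\]
Fix $j$ and $k$ with $|k|\le N$. Let $c(i)\in\RR^{n+m}$ be the coefficient of $\mathrm dy^j(k)$ in the unique expansion of $\mathrm dw(i)$ given by (a). It vanishes for $|i-k|>\ell$. Otherwise it is a smooth, respectively analytic, function of the piece on $[i-2\ell,i+2\ell]$, and hence a function on $M$.

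Comparing coefficients in $\mathrm dx(i+1)=Df(w(i))\,\mathrm dw(i)$ shows that $Vw(i)=c(i)$ defines a vector field $V$ on $M$. Comparing coefficients in the differential of \eqref{eq:phi} shows that $Vy^j(k)=1$ and that $V$ annihilates all other output components defined on $M$. Along an integral curve on a bounded time interval, the $y(i)$ with $|i|\le N+2\ell$ thus stay bounded. By (b), so do the $w(i)$ with $|i|\le N+\ell$, while the other $w(i)$ are constant. Hence $V$ is complete.

For $\eta\in\RR^{m(2N+1)}$, let $\Gamma_\eta$ be the composition, in a fixed order, of the flows of these vector fields for the times given by the components of $\eta$. Then $\Pi\circ\Gamma_\eta=\Pi+\eta$ and $\Gamma_0=\mathrm{id}$. Consider the expression $\Gamma_{\eta-\Pi(\mu)}(\mu)$. For fixed $\mu\in M$ it is a section of $\Pi$ that belongs to $\cC$. For fixed $\eta$ it retracts $M$ onto $\Pi^{-1}(\eta)$, so the fibres of $\Pi$ are connected.

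Take $N=\ell$. By (a), $w(0)$ is constant on the fibres. Composing it with the section gives a $\cC$-map $F$ with $w(k)=F(y(k-\ell),\dots,y(k+\ell))$ along all trajectories. Since $\Pi$ is surjective for every $N$, an arbitrary sequence $y$ agrees on every finite interval with the output of some trajectory. Therefore $F$ maps $y$ to a trajectory whose output is $y$.
\end{proof}

\subsection{Polynomial Outputs}

For complex polynomial systems, injectivity alone is enough. For maps from a trivial system to itself this is a known property of algebraic cellular automata, see \cite{Gr,CCP}. The first step of the proof below is also known in that theory, see \cite{Ph}. The new point is that the plant is not known beforehand to be equivalent to a trivial system.

\begin{thm}\label{thm:poly}
Let $K=\CC$, let $\cC$ be the polynomial class, and let $f$ be split.
\begin{enumerate}
\item[(a)] An output that maps different trajectories to different sequences is flat. Hence it is the linearizing output of a one-to-one polynomial feedback.
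\item[(b)] A $\cC$-linearizing feedback for which different closed-loop trajectories project to different trajectories of \eqref{eq:sys} is one-to-one. Hence the system is $\cC$-flat.
\end{enumerate}
\end{thm}

\begin{proof}
We regard $(\CC^m)^{\mathbb Z}$ as the set of trajectories of the trivial system, which has no state. In both cases we are given an injective finite-window polynomial map
\[
\Psi:\cT\to\cT',\qquad w\mapsto w',
\]
between two split systems with $m$ inputs and state dimensions $n$ and $n'$. In (a) the target is trivial, and in (b) the source is trivial. In both cases $x'(0)$ takes all values in $\CC^{n'}$ on the image. By Theorem~\ref{thm:main}, it suffices to show that $\Psi$ has a finite-window polynomial inverse.

We add the auxiliary variables $\omega$ to both systems as unused inputs and extend $\Psi$ by the identity. An inverse of the extended map restricts to an inverse of $\Psi$ at $\omega=0$, so we may assume $e=0$. Put $\zeta=g(x,u)$. For each $k$, the values $\zeta(i)$ with $i<k$, the state $x(k)$ and the values $u(i)$ with $i\ge k$ are free coordinates on $\cT$. The ring $A$ of polynomial functions of finitely many $w(i)$ is the polynomial ring in these coordinates, and hence factorial. We define $A'$ in the same way for $\cT'$.

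\emph{Step 1: A finite window of $w'$ determines $w(0)$.}
Otherwise some component $c$ of $w(0)$ is determined by no finite window. Every finite subset of the countably many polynomial equations
\[
\Psi(w)=\Psi(\tilde w),\qquad \lambda\,(c(w)-c(\tilde w))=1
\]
in the unknowns $w,\tilde w\in\cT$ and $\lambda\in\CC$ then has a solution. So the equations lie in a maximal ideal. Its residue field has countable dimension over $\CC$ and therefore equals $\CC$. This gives a common solution, which contradicts injectivity.

Choose $\ell$ such that each of $w(0)$ and $w'(0)$ is determined by the other sequence on $[-\ell,\ell]$. Let $S$ be the set of trajectories whose restriction to some finite interval lies in a given irreducible variety. For a finite interval $I$, let $t_I(S)$ and $t'_I(S)$ be the dimensions of the sets of restrictions $w|_I$ and $w'|_I$ with $w\in S$. Equivalently, they are the transcendence degrees of these functions on $S$. The restriction $w|_I$ is determined by $w'|_I$ and $2\ell m$ further coordinates of $w'$. Hence
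\begin{equation}\label{eq:count}
t_I(S)\le t'_I(S)+2\ell m.
\end{equation}

\emph{Step 2: The rings have the same field of fractions.}
Let $c_k$ be the transcendence degree of $x'(0),u'(0),\dots,u'(k-1)$ on $\cT$, so that $c_0=n'$. The increments $c_{k+1}-c_k$ are at most $m$. They do not increase with $k$, by shift invariance and because $x'(1)$ is a polynomial in $x'(0),u'(0)$. By \eqref{eq:count} we have $c_k\ge mk-2\ell m$, so all increments equal $m$. Thus $\Psi^*:A'\to A$ is injective, and we regard $A'$ as a subring of $A$.

In characteristic zero, a polynomial that is constant on the fibres of a dominant polynomial map between affine spaces is a rational function of that map. By Step 1, $w(0)$ is thus a rational function of $w'(-\ell),\dots,w'(\ell)$, and the two rings have the same field of fractions.

In particular, $w(k)$ and $w'(k)$ are rational functions of the variables of the trivial system on $[k-\ell,k+\ell]$. With $L=2\ell+1$, this implies:
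\begin{itemize}
\item[$(*)$] The fields generated by $w$ on two intervals at distance at least $L$ are algebraically independent over $\CC$.
\end{itemize}
Consequently, the pairs $(x(0),x(L))$ of all trajectories contain a nonempty Zariski open set $O\subset\CC^{2n}$.

\emph{Step 3: The rings are equal.}
Suppose that $P/Q\in A\setminus A'$, with $P,Q$ coprime in $A'$. Then $Q$ is not constant and has an irreducible factor $\pi$ in $A$, which also divides $P$. Choose $s_0$ such that $\pi$ is a polynomial in $w$ on $[-s_0,s_0]$ and $P,Q$ are polynomials in $w'$ on that interval. Put $s=s_0+L$, and let $D\subset\cT_{s,s}$ be the irreducible hypersurface $\pi=0$.

The final state $x(s)$ is a dominant map on $D$. Otherwise $\pi$ would divide a nonzero polynomial in $x(s)$. As $A$ is a polynomial ring over $\CC[x(s)]$, the nonconstant function $\pi$ would then be a polynomial in $x(s)$, contrary to $(*)$. For the same reason, the initial state $x(-s)$ is dominant on $D$.

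Let $N\ge1$ and $H=2s+L$. We ask for $N$ pieces in $D$ such that the final state of each piece and the initial state of the next one form a pair in $O$. These are finitely many nonempty open conditions on the irreducible variety $D^N$, so they can be met simultaneously. Joining the pieces by pieces of length $L$ gives a solution of
\begin{equation}\label{eq:pi}
\delta^{iH}\pi=0,\qquad i=0,\dots,N-1,
\end{equation}
where $\delta$ is the forward-shift. Let $I$ be the union of the intervals $I_i=[iH-s,(i+1)H-s-1]$, and let $S$ be given by an irreducible component of the solution set of \eqref{eq:pi} among the pieces on $I$. Since there are $N$ equations,
\begin{equation}\label{eq:lower}
t_I(S)\ge mNH-N.
\end{equation}

Each state $x'(iH-s)$ has transcendence degree $n'$ on $S$. This is clear if the target is trivial. If the source is trivial, it holds because $x'(iH-s)$ depends only on variables that do not occur in \eqref{eq:pi}.

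On $S$, the piece $w'|_{I_i}\in\CC^{n'+mH}$ is a common zero of the coprime polynomials $\delta^{iH}P$ and $\delta^{iH}Q$. It therefore lies in a set of codimension at least two, and its transcendence degree over $\CC(x'(iH-s))$ is at most $mH-2$. For $i\ge1$, the state $x'(iH-s)$ is a polynomial in $w'|_{I_{i-1}}$. Summing over $i$ gives
\begin{equation}\label{eq:upper}
t'_I(S)\le n'+mNH-2N.
\end{equation}
From \eqref{eq:count}, \eqref{eq:lower} and \eqref{eq:upper} we get $N\le n'+2\ell m$, which is false for large $N$.

Hence $A=A'$. The sets $\cT$ and $\cT'$ are the sets of $\CC$-algebra homomorphisms from $A$ and $A'$ to $\CC$, so $\Psi$ is bijective. The components of $w(0)$ belong to $A'$, and by shift invariance the inverse is a finite-window polynomial map.
\end{proof}

\begin{rem}
Theorem~\ref{thm:poly}(a) also applies to a system that is split in the real polynomial class and a real output that distinguishes its complex trajectories. The parameterization is unique, hence invariant under conjugation, and Theorem~\ref{thm:main} gives a real polynomial feedback. Distinguishing real trajectories is not sufficient, as the output $y=x^3$ of the scalar system $x^+=u$ shows.
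\end{rem}

\section{Conclusion}

In any class of maps, a one-to-one linearizing dynamic feedback exists exactly if the system is flat and its transition map is split. This extends the local smooth theorem of \cite{DKS} to global and to nonsmooth problems, and it identifies the only obstruction. For smooth or analytic systems that are globally flat and whose transition map is a surjective submersion, that obstruction is the topology of the sets $f^{-1}(x)$. Flat outputs with singularities are covered only locally, around equilibria at which they are regular.

Two questions on the dimension of the feedback remain open here. One is whether $\varepsilon(3)=2$ can be lowered in Theorem~\ref{thm:smooth}. The other is whether, for split polynomial systems, a bounded number of states beyond $|R|-n$ always suffices.

\end{document}
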